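# Piecewise Quadratic Problems Are Universal: Limits to Global Rates for Semismooth Newton Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that every compactly supported, efficiently computable function with Lipschitz gradient is, up to an error $\varepsilon$ in $C^1$, the partial minimum of an explicit piecewise quadratic function of Moreau–Yosida type. The size of this lift and the loss in conditioning are polynomial in the dimension, the cost of one evaluation and $\log(1/\varepsilon)$. Consequently, the best exponent for finding stationary points is the same for these semismooth problems as for general smooth ones. We then encode any verifiable computation of length $N$ in a small Moreau–Yosida problem with a unique stationary point and a global Polyak–Łojasiewicz inequality, whose condition number $\kappa$ is essentially $N$. Under known cryptographic assumptions, such problems admit no polynomial-time algorithm. Unless all verifiable computations can be shortened polynomially, the linear dependence on $\kappa$ in the rate of LeAP-SSN is optimal among all algorithms.

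## 1 Introduction

We study the problem

$$
\min_z\Big\{f(z):=Q(z)+\tfrac12\sum_i\gamma_i\max(0,\ell_i(z))^2\Big\},\tag{P}
$$

where $Q$ is a possibly nonconvex quadratic polynomial, the finitely many $\ell_i$ are affine, and $\gamma_i>0$. Such objectives arise from Moreau–Yosida regularisation and from squared hinge losses. We call them *MY functions* and set

$$L(f):=\|\nabla^2Q\|+\sum_i\gamma_i\|\nabla\ell_i\|^2 .$$

Their gradients are piecewise affine, which makes (P) the model problem for semismooth Newton (SSN) methods.

Alphonse, Dvurechensky, Papadopoulos and Sirotenko [1, Theorems 4.1 and 4.3] proved global rates for their method LeAP-SSN. From an initial gap $\Delta$, it reaches $\|\nabla f\|\le\varepsilon$ in $\mathcal O(L\Delta/\varepsilon^2)$ steps. Under the Polyak–Łojasiewicz (PL) condition

$$f-\inf f\le\tfrac1{2\mu}\|\nabla f\|^2,$$

it reaches gap $\varepsilon$ in $\mathcal O(\kappa\log(\Delta/\varepsilon))$ steps, where $\kappa=L/\mu$. For (P) one may take $L=2L(f)$.

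These are also the rates of gradient descent, and one would expect the structure of (P) to allow much more. For convex $Q$ it does, since (P) is then solvable in polynomial time [15]. We ask whether any algorithm with full access to the data can improve the nonconvex rates.

### 1.1 Contributions

1. We represent a general smooth function as the partial minimum of a small, well-conditioned MY function, see Theorem 3.1.
2. We show that this representation transfers stationarity and PL inequalities, see Theorem 4.1. An improved exponent for (P) therefore gives the same improvement for general smooth objectives, see Corollary 4.2.
3. We reduce the Sink-of-Verifiable-Line (SVL) problem to instances of (P) with a global PL inequality and a unique stationary point, without loss in the exponent, see Theorem 5.3.

These results are unconditional. The lower bounds that follow from them in Corollary 5.4 require hardness assumptions, as shown in Table 1.

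| Setting for (P) | LeAP-SSN [1] | Algorithms with polynomial dependence on the input size |
|---|---|---|
| $Q$ convex, PL | $\kappa\log(\Delta/\varepsilon)$ | polynomial time [15] |
| PL | $\kappa\log(\Delta/\varepsilon)$ | no $\mathrm{polylog}\,\kappa$ bound, under the assumptions of [5] |
| PL | $\kappa\log(\Delta/\varepsilon)$ | no $\kappa^{1-\delta}$ bound, under Assumption 2 |
| bounded below | $L\Delta/\varepsilon^2$ | same exponent as for general smooth objectives |

*Table 1: Known rates and the limits to improving them.*

### 1.2 Related literature

**Related work on global rates.** The rates of [1] were extended to lazy Hessian updates in [2]. Oracle lower bounds are known for stationarity [6], recently also in fixed dimension [19, 20], and for first-order methods under PL [18]. They rely on hiding the objective, so they do not apply when $Q$ and the $\ell_i$ are given.

**Related work on explicit problems.** Finding a KKT point is CLS-complete for functions given by circuits [10], for quintic polynomials [3], and for box-constrained quadratic programs [11]. The last paper is the closest to ours. It simulates a circuit by penalties whose residuals carry out backpropagation, an idea that we also use. Its weights decay exponentially with the depth, so the reduction preserves neither rates nor PL constants. Hubáček and Yogev [13] reduced SVL to continuous local search. Ye's bound of order $1/\varepsilon$ for quadratic programs [17] concerns a scaled complementarity measure and does not conflict with our results.

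**Related techniques.** Our gate penalties are relatives of those in Fenchel lifted networks [12]. We blend Taylor polynomials as Whitney does [16], and use shifted grids as in [7] and in the averaging argument of [8]. Section 5 combines checkpointing [4] with the sign structure of the chain in [6]. A recursive partition of time also appears in [19].

**Summary.** To our knowledge, no earlier reduction to piecewise quadratic problems preserves conditioning up to polynomial factors. The new ingredients are a well-conditioned penalty for computations of arbitrary depth and a scheme in which each scale cancels the errors of the coarser ones.

### 1.3 Organisation of the paper

Section 2 introduces lifts and treats shallow networks. Section 3 contains the main construction. Section 4 transfers rates, and Section 5 proves the lower bounds.

## 2 Technical preliminaries

All data are rational, and running times count bit operations. We write $C$ for absolute constants and $\mathrm{poly}$ for fixed polynomials; both may change from line to line. For $h>0$, set

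$$[e]_h:=h^{-2}\sup|e|+h^{-1}\sup\|\nabla e\|+\mathrm{Lip}(\nabla e),\qquad [e]:=[e]_1 .$$

Fix a nondecreasing, piecewise polynomial $C^3$ function $\sigma$ with

$$\sigma=0\text{ on }(-\infty,\tfrac18],\qquad \sigma(\tau)=\tau\text{ on }[\tfrac14,\tfrac34],\qquad \sigma(1-\tau)=1-\sigma(\tau).$$

Since $-\max(0,\tau)^2=\max(0,-\tau)^2-\tau^2$, every univariate $C^1$ piecewise quadratic function of an affine form is an MY function.

### 2.1 Main assumptions

**Assumption 1.** The function $G\colon\mathbb R^d\to\mathbb R$ has a $1$-Lipschitz gradient and vanishes outside $[-1,1]^d$. For some $t\ge d$, a given program of length at most $t$ evaluates $G$ and $\nabla G$ to $P$ bits, at points with $P$-bit coordinates, in time $\mathrm{poly}(t,P)$.

Other Lipschitz constants and boxes reduce to this case by rescaling.

An *SVL instance* [5] consists of circuits $S,V$, a label $X_0\in\{-1,1\}^n$ and a length $N=2^m$. Here $n$ also bounds $m$ and the sizes of the circuits. With $X_{j+1}:=S(X_j)$, it is promised that, for $j\le N$, $V(X,j)=1$ exactly when $X=X_j$. The task is to find $X_N$.

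Subexponentially secure indistinguishability obfuscation and injective one-way functions imply that SVL has no polynomial-time algorithm [5]. The following quantitative version is used only in Corollary 5.4(ii).

**Assumption 2.** For no $\delta>0$ does a randomised algorithm solve SVL in time $\mathrm{poly}(n)N^{1-\delta}$.

This holds when $S$ and $V$ are oracles for a line of long random labels, since skipping a step requires guessing a label. Continuous verifiable delay functions [9] have an analogous property, with computational instead of exact uniqueness of labels. We do not derive Assumption 2 from other assumptions.

### 2.2 Lifts

**Definition 2.1.** A *$\Gamma$-lift* of a $C^1$ function $G$ is an MY function $f(x,w)$ with the following properties. It has at most $\Gamma$ variables and penalty terms, and $L(f)\le\Gamma$. For every $x$, the function $f(x,\cdot)$ has a unique minimiser, its minimum is $G(x)$, and

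$$f(x,w)-G(x)\le\Gamma\|\nabla_wf(x,w)\|^2\quad\text{for all }w.$$

Lifts with separate variables $w$ can be added. If $f$ is a $\Gamma$-lift of $G$, then $h^2f(\cdot/h)$ is a $\Gamma$-lift of $h^2G(\cdot/h)$ for every $h>0$.

We recall that PL implies quadratic growth [14, Theorem 2 and its proof]. If $\phi\in C^{1,1}$ has a unique minimiser $w^*$ and $\phi-\min\phi\le\Gamma\|\nabla\phi\|^2$, then

$$\|w-w^*\|^2\le4\Gamma(\phi(w)-\min\phi)\le4\Gamma^2\|\nabla\phi(w)\|^2.\tag{1}$$

**Lemma 2.2.** *Let $f$ be a $\Gamma$-lift of $G$.*

*(i) We have $\|\nabla_xf(x,w)-\nabla G(x)\|\le2\Gamma^2\|\nabla_wf(x,w)\|$.*

*(ii) The minimiser of $f(x,\cdot)$, $G(x)$ and $\nabla G(x)$ can be computed to $P$ bits in time polynomial in $\Gamma$, $P$ and the input length.*

*(iii) Let $x=(z,u)$, and let $G(z,\cdot)$ have a unique minimiser with value $G_1(z)$. If $G_1\in C^1$ and $G-G_1\le\Gamma\|\nabla_uG\|^2$, then $f$ is a $\mathrm{poly}(\Gamma)$-lift of $G_1$.*

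*Proof.* Let $w^*$ minimise $f(x,\cdot)$. The function $f(\cdot,w^*)-G$ is nonnegative and vanishes at $x$, so $\nabla G(x)=\nabla_xf(x,w^*)$. Now (1) gives (i). Gradient descent with rounding gives (ii). For (iii), add the two PL inequalities and use (i). ∎

**Lemma 2.3.** *Let $A$ and $e$ be functions of $(z,v)$, $\|v\|\le1$. Suppose that the derivatives of $A$ of orders one to three are bounded by $M$, that $[e]\le\eta$, and that $\Lambda\ge2(M+\eta)>0$. Then $A+e+\frac\Lambda2\|v\|^2$ has a unique minimiser $v(z)$, with $\|v(z)\|\le(M+\eta)/\Lambda$. Its minimal value $A_1$ satisfies*

$$[A_1-A(\cdot,0)]\le C(\eta+M^2/\Lambda).$$

*Proof.* The minimiser is the fixed point of the contraction $v\mapsto-\nabla_v(A+e)/\Lambda$. This gives the bound on $v(z)$, the bound on the values, and $\mathrm{Lip}(v)\le2(M+\eta)/\Lambda\le1$. The remaining bounds follow from

$$\nabla A_1(z)-\nabla_zA(z,0)=\Big(\int_0^1\nabla_v\nabla_zA(z,\tau v(z))\,d\tau\Big)v(z)+\nabla_ze(z,v(z)).\qquad∎$$

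### 2.3 Shallow networks

**Lemma 2.4 (Gate penalty).** *Let $a\in\{\sigma,\sigma^2\}$ and let $1/\zeta$ be a large integer. There is an MY function $p(y,\ell)$, with $L(p)$ and number of terms at most $\mathrm{poly}(1/\zeta)$, such that:*

*(i) $p(\cdot,\ell)$ is $\frac12$-strongly convex and has minimum $0$, attained at a point $y_0(\ell)\in[0,1]$ with $|y_0(\ell)-a(\ell)|\le C\zeta$;*

*(ii) on $[-1,2]\times\mathbb R$, the difference $e=p-\frac12(y-a(\ell))^2$ satisfies $[e]\le C\zeta$ and vanishes for $\ell\notin(-1,2)$;*

*(iii) $|\partial_\ell p|\le C|\partial_yp|$.*

*Proof.* Let $\tilde a$ be the piecewise linear interpolant of $a$ with mesh $\zeta^2$, and let $\tilde A$ be its primitive vanishing at $0$. Define

$$p_0(y,\ell):=\tfrac12y^2-\frac{\tilde A(\ell+\zeta y)-\tilde A(\ell)}{\zeta},\qquad p:=p_0-\min_yp_0 .$$

We have $\partial_yp=y-\tilde a(\ell+\zeta y)$, which gives (i). The function $y_0$ is piecewise linear, so $\min_yp_0$ is a $C^1$ piecewise quadratic function of $\ell$. Thus $p$ is an MY function of the stated size.

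The primitives of $a$ and $\tilde a$ differ by $\mathcal O(\zeta^2)$ in $[\cdot]$. By Taylor's formula, $p_0=\frac12y^2-ya(\ell)+\mathcal O(\zeta)$ in $[\cdot]$ on the strip. Lemma 2.3, with $y=a(\ell)+v$, $A=0$ and $\Lambda=1$, gives $\min_yp_0=-\frac12a^2+\mathcal O(\zeta)$. Both formulas are exact for $\ell\notin(-1,2)$, which proves (ii).

Finally, $\partial_\ell p=-\big(\tilde a(\ell+\zeta y)-\tilde a(\ell+\zeta y_0)\big)/\zeta$ and $|y-y_0|\le2|\partial_yp|$ give (iii). ∎

A *network of size $\nu$* has at most $\nu$ inputs and gates, and its gates lie in at most $C$ layers. Gate $j$ has the value $a_j(\ell_j)$, where $a_j\in\{\sigma,\sigma^2\}$. Its *argument* $\ell_j$ is affine in the inputs and in the gates of earlier layers. The output is either a further affine form $\ell_{\rm out}$ or $\varrho(\ell_{\rm out})$, where

$$\varrho(0)=0,\qquad\varrho'(\tau)=\sigma(\tau+\tfrac12)-\tfrac12 .$$

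All linear coefficients are bounded by $\nu$, whereas **constant terms are unrestricted**. Networks can multiply bounded numbers exactly, by polarisation of $\sigma(\frac12+\tau)^2=(\frac12+\tau)^2$ for $|\tau|\le\frac14$.

**Lemma 2.5 (Lifting a network).** *Let $o$ be the output of a network of size $\nu$, and let $0<\eta\le\frac18$. There is a function $o^\sharp$ with a $\mathrm{poly}(\nu/\eta)$-lift such that $[o^\sharp-o]\le\eta$ and the following hold.*

*(i) Let $Z$ be a set of gates, and consider the inputs at which all of them have argument at most $-3$. There, $o^\sharp$ agrees with a function of only those inputs that reach the output along a path avoiding $Z$. If $o=\ell_{\rm out}$ involves only gates of $Z$, then $o^\sharp=o$ there.*

*(ii) Let $o(z,\omega)=\varrho(\omega-g(z))$, where $g$ is the value of a gate. Then $o^\sharp\ge0$, and $o^\sharp(z,\tilde g(z))=0$ for some $\tilde g(z)\in[0,1]$ with $|\tilde g-g|\le\eta$. We have $\tilde g=g$ when the argument of that gate lies outside $(-3,4)$.*

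*Proof.* Replace each gate by a variable $y_j$. The lift is the output expression plus $\Lambda\sum_jp(y_j,\ell_j)$, where $\Lambda=\mathrm{poly}(\nu/\eta)$ and $\zeta=\Lambda^{-2}$. For an affine output, add the constant $\|\nabla_y\ell_{\rm out}\|^2/(2\Lambda)$. Otherwise replace $\varrho'$ by its piecewise linear interpolant with mesh $\zeta^2$. The new $\varrho$ is still nonnegative and vanishes at $0$.

We minimise over one layer at a time, starting with the last. Inductively, the minimum over the layers already removed is the exact output as a function of the remaining variables, up to $\mathrm{poly}(\nu)/\Lambda$ in $[\cdot]$. This exact output has derivatives of orders one to three bounded by $\mathrm{poly}(\nu)$. The next layer therefore poses a strongly convex problem. Substituting $y_j=a_j(\ell_j)+v_j$ and applying Lemmas 2.4(ii) and 2.3 continues the induction.

Lemma 2.2(iii), used at most $C$ times, shows that we have a lift. At its minimiser, all gates and arguments are within $\mathrm{poly}(\nu)/\Lambda$ of their exact values.

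For (i), replace the arguments of the gates in $Z$ by the constant $-3$. By Lemma 2.4(ii), this does not change the lift near its minimiser. That point is thus stationary for the modified lift, and hence minimal. Gates with no remaining path to the output can be set to $y_0(\ell_j)$ at no cost, which proves the first claim. In the special case, minimising $\ell_{\rm out}+\frac\Lambda2\sum_{j\in Z}y_j^2$ cancels the added constant.

For (ii), all terms of the lift are nonnegative. Set $y_j=y_0(\ell_j)$ successively, and let $\tilde g$ be the resulting value of the gate. ∎

## 3 The proposed lift

Our main result is the following.

**Theorem 3.1 (Universality).** *Let Assumption 1 hold, and let $\varepsilon,\theta\in(0,\frac12)$. There is $\Gamma=\mathrm{poly}(t,\log(1/\varepsilon),1/\theta)$ such that one can construct, in time $\Gamma$, a $\Gamma$-lift of a function $G^\sharp$ with the following properties.*

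*(i) We have $|G^\sharp-G|+\|\nabla G^\sharp-\nabla G\|\le\varepsilon$ on $\mathbb R^d$.*

*(ii) If $G$ is affine on the ball $B_\varepsilon(x)$, then $\nabla G^\sharp$ is $\theta$-Lipschitz near $x$.*

Lemma 2.5 falls short in two ways: it requires bounded depth, and its cost is polynomial in the inverse error. We remove these restrictions in turn.

### 3.1 Computations of arbitrary depth

A *threshold program* of size $n\ge d$ has at most $n$ steps. Step $i$ has a scale $s_i>0$ and an affine form $\ell_i$, where $s_1\ge s_2\ge\cdots$ and all linear coefficients are bounded by $n$. On input $x\in\mathbb R^d$, it computes

$$\bar u_i=\begin{cases}s_i,&\ell_i(x,\bar u_1,\dots,\bar u_{i-1})>0,\\0,&\text{otherwise.}\end{cases}$$

Step $i$ is *clear* at $x$ if $|\ell_j|\ge s_j$ for all $j\le i$ in this computation.

**Lemma 3.2.** *There is a function $\Phi(x,u)\ge0$ with a $\mathrm{poly}(n)$-lift such that $\Phi(x,\cdot)$ has exactly one zero $U(x)$ and*

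$$\Phi\le\mathrm{poly}(n)\|\nabla_u\Phi\|^2.$$

*Moreover, $U_i(x)=\bar u_i$ for every clear step $i$.*

*Proof.* We first give each step a target $g_i$ which switches off when an earlier variable is not nearly binary. Put

$$\delta_j:=\mathrm{dist}(u_j,\{0,s_j\}),\qquad \vartheta_i:=\frac{(2n-i)s_i}{20n},\qquad \vartheta_i':=\frac{(2n-i+1)s_i}{20n}.$$

For $j<i$, we use two functions of $u_j$:

- An alarm $a_{ij}\in[0,1]$, which is $0$ if $\delta_j\le\vartheta_i$ and $1$ if $\delta_j\ge\vartheta'_i$. It is an affine combination of four gates.
- A rounding $R_{ij}$, which is the nearest point of $\{0,s_j\}$ if $\delta_j\le s_i/10$. With $\pi_c:=\sigma(\frac12+2(u_j-c)/s_i)$, take $R_{ij}:=u_j-\frac{s_i}2(\pi_0-\pi_{s_j/2}+\pi_{s_j}-\frac12)$.

Define

$$g_i:=\sigma\Big(-3+7\sigma\big(\ell_i(x,R_{i1},\dots,R_{i,i-1})/s_i\big)-7\sum_{j<i}a_{ij}\Big).$$

In the variables $z=(x,u_{<i})/s_i$, this is a network of size $\mathrm{poly}(n)$, whatever the ratios of the scales. Its gradient in $u$ vanishes unless

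$$\vartheta_i<\max_{j<i}\delta_j<\vartheta_i'.$$

The maximum is nondecreasing in $i$, and $\vartheta'_{i+1}\le\vartheta_i$. Thus, **at every point, at most one $g_i$ has a nonzero gradient in $u$**.

Apply Lemma 2.5(ii) to $\varrho(\omega-g_i(z))$ and add $c(\omega):=\frac12\mathrm{dist}(\omega,[0,1])^2$. Call the result $\Psi_i(z,\omega)$, and set

$$\Phi(x,u):=\sum_is_i^2\,\Psi_i\big((x,u_{<i})/s_i,\ u_i/s_i\big).$$

Write $r_i:=\omega-\tilde g_i(z)$. At $r_i=0$, the function $\Psi_i$ attains its global minimum $0$, so its gradient vanishes. Subtracting the gradient at that point gives

$$\nabla\Psi_i=\lambda_i(-\nabla g_i,1)+(0,c'(\omega))+\mathcal O(\eta|r_i|),\qquad \lambda_i:=\varrho'(\omega-g_i)-\varrho'(\tilde g_i-g_i).$$

Both $\lambda_i$ and $c'(\omega)$ have the sign of $r_i$ or vanish. Further, $|\lambda_i|\ge\min\{|r_i|,\frac18\}$ and $|c'(\omega)|\ge|r_i|-1$. Hence $\xi_i:=s_i(\lambda_i+c'(\omega))$ satisfies $|\xi_i|\ge s_i|r_i|/16$ and $|\xi_i|\ge s_i|\lambda_i|$. Summing over $i$, we obtain

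$$\nabla_u\Phi=(I-J^\top)\xi+\mathcal O(\eta n\|\xi\|).$$

Here $J$ is strictly lower triangular, has at most one nonzero row, and has norm at most $\mathrm{poly}(n)$. Therefore $J^2=0$ and $(I-J^\top)^{-1}=I+J^\top$. For $\eta=1/\mathrm{poly}(n)$, it follows that

$$\Phi\le C\sum_is_i^2r_i^2\le C\|\xi\|^2\le\mathrm{poly}(n)\|\nabla_u\Phi\|^2 .$$

In particular, the zeros of $\Phi(x,\cdot)$ are exactly the solutions of the triangular system $r=0$, which has one solution. At a clear step with correct predecessors, the outer argument of $g_i$ is $-3$ or $4$. Thus $\tilde g_i=\bar u_i/s_i$, and induction finishes the proof. ∎

### 3.2 Shifted grids

Fix an integer $K\ge1$ and put

$$q:=d(K+1)+1,\qquad b:=16q+1,\qquad h_j:=b^{-j}\quad(0\le j\le K).$$

For $0\le i<q$, *grid $i$* at *level $j$* consists of the half-open cubes of the lattice $\frac iq(1,\dots,1)+h_j\mathbb Z^d$. Let $\mathcal C_{j,i}(x)$ be the cell containing $x$ and $c_{j,i}(x)$ its centre. The *clearance* $\tau_{j,i}(x)$ is the distance from $x$ to the boundary of this cell, divided by $h_j$.

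With $\beta(\tau):=\sigma(2-4q\,\mathrm{dist}(\tau,\mathbb Z))$, define

$$B_{k,i}(x):=\sum_{j=0}^k\sum_{a=1}^d\beta\Big(\frac{x_a-i/q}{h_j}\Big),\qquad \chi_{k,i}:=\sigma(1-4B_{k,i}),$$

$$\varphi_{k,i}:=\sigma\Big(\sum_{i'\le i}\chi_{k,i'}\Big)-\sigma\Big(\sum_{i'<i}\chi_{k,i'}\Big).$$

Since $b\equiv1\pmod q$, each pair $(j,a)$ contributes to $B_{k,i}(x)$ for at most one $i$. There are fewer than $q$ pairs, so some $\chi_{k,i}(x)$ equals $1$. Hence the $\varphi_{k,i}$ form a partition of unity. Their derivatives of order $r\le2$ are at most $\mathrm{poly}(q)h_k^{-r}$. On the support of $\varphi_{k,i}$, we have $B_{k,i}\le\frac14$ and $\tau_{j,i}\ge\frac1{4q}$ for all $j\le k$.

Let $\Pi_cH$ be the affine Taylor polynomial of $H$ at $c$, and set

$$I_kH(x):=\sum_i\varphi_{k,i}(x)\,(\Pi_{c_{k,i}(x)}H)(x).$$

Applying the product rule to $I_kH-H=\sum_i\varphi_{k,i}(\Pi_cH-H)$ gives

$$[I_kH-H]_{h_k}\le\mathrm{poly}(q)\,\mathrm{Lip}(\nabla H).\tag{2}$$

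Near a point $x$, only the Lipschitz constant on $B_{2\sqrt d h_k}(x)$ enters this estimate.

### 3.3 Lifting one scale

A *table* $\alpha$ of level $k\ge1$ assigns a vector $\alpha(\mathcal C,i')\in\mathbb R^{1+d}$ to every cell $\mathcal C$ of that level and every $i'<q$. It defines the function

$$T_\alpha(x):=h_k^2\sum_{i,i'}\varphi_{k,i}(x)\,\varphi_{k-1,i'}(x)\Big\langle\alpha(\mathcal C_{k,i}(x),i'),\Big(1,\frac{x-c_{k,i}(x)}{h_k}\Big)\Big\rangle.\tag{3}$$

**Proposition 3.3.** *Let the entries of $\alpha$ be multiples of $\eta\le\frac18$, bounded by $M\ge1$, and zero on cells that meet $\{\|x\|_\infty\ge2k\}$. Suppose that a Boolean circuit of size $t'$ computes them from the cell. Then there is a function $T^\sharp$ with a $\mathrm{poly}(q,M,1/\eta,t')$-lift such that:*

*(i) $[T^\sharp-T_\alpha]_{h_k}\le C\eta$, and $T^\sharp(x)=0$ for $\|x\|_\infty\ge2k+1$;*

*(ii) $T^\sharp(x)$ and $\nabla T^\sharp(x)$ can be computed to $P$ bits in time $\mathrm{poly}(q,M,1/\eta,P)$, given the entries of those cells $\mathcal C_{k,i}(x)$ with $\tau_{k,i}(x)\ge\frac1{8q}$. This procedure does not depend on the circuit.*

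The absence of $t'$ from (ii) will keep the size from compounding over the levels.

*Proof.* Write $h=h_k$.

**Step 1: the programs.** Fix a grid $i$. For each coordinate $a$, start from $r_{-1}:=x_a-i/q+8q$, which lies in $(0,b)$ if $\|x\|_\infty\le2K+2$. At each level $j=0,\dots,k$, use $b-1$ *digit steps* of scale $h_j$, with the forms

$$8q(r_{j-1}-lh_j),\qquad l=1,\dots,b-1.$$

Let $r_j$ be $r_{j-1}$ minus the results of these steps. Then $r_j$ is the position of $x_a$ within its cell of level $j$.

Order the steps by level. Append the circuit for $\alpha$, written with NOR gates as steps of scale $h$ with forms $h(1-2\bar u/s-2\bar u'/s')$.

If $\tau_{j',i}(x)\ge\frac1{8q}$ for all $j'\le j$, the digit steps up to level $j$ are clear. If this holds with $j=k$, all steps are clear. Let $\Phi(x,u)$ be the sum of the functions from Lemma 3.2 for the $q$ grids, and let $U(x)$ be its zero.

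**Step 2: a network that reads the results.** The inputs of the network are $(x,v)/h$, where $v$ has one coordinate for each digit step and each output bit of the circuits. We regard each $r_j$ as an affine function of $(x,v)$. The network evaluates (3) as follows.

- It computes $B_{k,i}$ and $B_{k-1,i}$ from the terms $\hat\beta(r_{j-1}/h_j)$. Here $\hat\beta\ge0$ consists of the bumps of $\beta$ centred at $0,\dots,b$, each made of two gates. From these it computes the $\chi$ and $\varphi$.
- Each table entry of grid $i$, and each local coordinate $r_k/h-\frac12$, is an affine function $y$ of the inputs. It is accessed only through the *filter gate*
$$\sigma\Big(\sigma\big(\tfrac12+\tfrac y{4M}\big)-4\sigma\big(2B_{k,i}-\tfrac12\big)\Big).$$
This gate equals $\frac12+\frac y{4M}$ if $B_{k,i}\le\frac14$ and $|y|\le M$. Its argument is at most $-3$ if $B_{k,i}\ge1$.
- It forms the sum $\Sigma$ in (3). On all inputs, $|\Sigma|\le M'$ for some $M'=\mathrm{poly}(q,M)$.

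Put $\gamma(x):=\sigma\big(\sum_a[\sigma(x_a-2k)+\sigma(-x_a-2k)]\big)$. The output, multiplied by $h^2$, is

$$o(x,v):=4M'h^2\Big[\sigma\big(\tfrac12+\tfrac\Sigma{4M'}-4\gamma\big)-\sigma\big(\tfrac12-4\gamma\big)\Big].$$

The network has size $\mathrm{poly}(q,M,1/\eta)$. Lemma 2.5 gives a function $o^\sharp$ with $[o^\sharp-o]_h\le\eta$.

**Step 3: coupling.** With the penalty $p$ for $\sigma$ and a large $\Lambda_1=\mathrm{poly}(q,M,1/\eta)$, define

$$E(x,u):=\min_v\Big\{o^\sharp(x,v)+\Lambda_1\sum_js_j^2\,p\big(v_j/s_j,\ 7u_j/s_j-3\big)\Big\}.\tag{4}$$

This problem is strongly convex. Stationarity in $v$ and Lemma 2.4(iii) give

$$\|\nabla_uE\|\le C\sup\|\nabla_vo^\sharp\|\le\mathrm{poly}\cdot h.\tag{5}$$

Fix $x_0$ with $\|x_0\|_\infty\le2k+1$. For each grid, let $j(i)$ be the first level $j\le k$ with $\tau_{j,i}(x_0)<\frac1{6q}$. Call the digits of the levels below $j(i)$ *reliable*. If there is no such level, call all coordinates of that grid reliable.

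Near $x_0$, the reliable steps are clear and have constant results. Let $v^0$ contain these results, with zeros elsewhere. By construction, $o(\cdot,v^0)=T_\alpha$ near $x_0$.

Now let $x$ be near $x_0$, and let the reliable coordinates of $v$ be within $h/(12q)$ of $v^0$ in the $\ell^1$ norm. If $j(i)$ exists, one of the terms $\hat\beta$ of that level equals $1$. Then the filter gates of grid $i$ and the gate $\chi_{k,i}$ have argument at most $-3$. So does $\chi_{k-1,i}$ if $j(i)<k$. Every path from an unreliable input to the output meets one of these gates. By Lemma 2.5(i), $o^\sharp(x,v)$ is independent of the unreliable coordinates.

We claim that, for $x$ near $x_0$ and $\|u-U(x)\|<h/7$,

$$E(x,u)=\min_v\Big\{o^\sharp(x,v)+\tfrac{\Lambda_1}2\|v-v^0\|^2\Big\}.\tag{6}$$

The minimiser in (6) lies within $\mathrm{poly}\cdot h/\Lambda_1$ of $v^0$, so the independence above applies, and its unreliable coordinates cost nothing. On the reliable coordinates, the penalties in (4) and (6) agree by Lemma 2.4(ii). Move the unreliable coordinates to the zeros of their penalties in (4). This gives a stationary point of (4) with the same value, which proves (6).

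For $\|x\|_\infty\ge2k+1$, Lemma 2.5(i) applied to the last two gates gives $o^\sharp(x,\cdot)=0$, and hence $E(x,\cdot)=0$.

Set $T^\sharp(x):=E(x,U(x))$. Claim (i) follows from (6) and Lemma 2.3, rescaled by $h$. Claim (ii) follows from (6) and Lemma 2.2(ii).

**Step 4: the lift.** Consider $E+\Lambda_2\Phi$ as a function of $u$, and put $\rho:=\|u-U(x)\|$. For $\rho<h/7$, the term $E$ is constant, so the PL inequality is that of $\Phi$.

For $\rho\ge h/7$, inequality (1) gives $\|\nabla_u\Phi\|\ge\rho/\mathrm{poly}$. By (5), a polynomially large $\Lambda_2$ ensures

$$\|\nabla_u(E+\Lambda_2\Phi)\|\ge\tfrac12\Lambda_2\|\nabla_u\Phi\|,$$

$$E+\Lambda_2\Phi-T^\sharp\le\mathrm{poly}\cdot h\rho+\Lambda_2\Phi\le\mathrm{poly}\cdot\|\nabla_u\Phi\|^2.$$

The function is coercive, and $U(x)$ is its only stationary point, hence its unique minimiser. Applying Lemma 2.2(iii) to $v$ and then to $u$ completes the proof. ∎

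### 3.4 Cancelling errors across scales

*Proof of Theorem 3.1.* Take $K=\lceil\log_2(1/\varepsilon)\rceil+C$, $M=5db^2$ and $\eta=\theta/\mathrm{poly}(q)$. Starting from $G_0:=0$ and $G_1:=G$, we define

$$T_k:=I_kG_k-I_{k-1}G_{k-1},\qquad e_k:=T_k^\sharp-T_k,\qquad G_{k+1}:=G_k-e_k,$$

with $T_k^\sharp$ chosen below. Telescoping gives

$$G_k=G-\sum_{1\le j<k}T_j^\sharp+I_{k-1}G_{k-1}.\tag{7}$$

**Accuracy.** We show by induction that $[e_k]_{h_k}\le\mathrm{poly}(q)\eta\le1/K$ and that $G_k$ vanishes for $\|x\|_\infty\ge2k-1$. The induction hypothesis implies

$$\mathrm{Lip}(\nabla G_k)\le2,\qquad[G_k-G_{k-1}]_{h_{k-1}}\le3 .$$

Let $\mathcal C$ be a cell of level $k$ with centre $c$, and let $c':=c_{k-1,i'}(c)$. If $\tau_{k-1,i'}(c)\ge\frac1{8q}$, let $\alpha^*(\mathcal C,i')$ be the coefficients of

$$h_k^{-2}\big(\Pi_cG_k-\Pi_{c'}G_{k-1}\big)$$

in the basis $1,(x-c)/h_k$. Otherwise let it be zero. These entries are bounded by $4db^2$ and vanish on cells that meet $\{\|x\|_\infty\ge2k\}$.

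Suppose that $x\in\mathcal C$ and $\varphi_{k-1,i'}(x)\neq0$. Since $b>16q$, the points $x$ and $c$ lie in the same cell of grid $i'$ at level $k-1$, and $\tau_{k-1,i'}(c)\ge\frac1{8q}$. Hence $T_k=T_{\alpha^*}$.

Algorithm 1 below approximates $\alpha^*$ to within $\eta/4$ and rounds to the nearest multiple of $\eta$, so zero entries remain zero. Let $T_k^\sharp$ be the function from Proposition 3.3 for the resulting table $\alpha$. Since $[T_\alpha-T_{\alpha^*}]_{h_k}\le\mathrm{poly}(q)\eta$, the induction continues.

Finally, put $G^\sharp:=\sum_{k=1}^KT_k^\sharp$. Then

$$G^\sharp-G=(I_KG_K-G_K)+e_K .$$

By (2), the error in $C^1$ is at most $\mathrm{poly}(q)b^{-K}\le\varepsilon$, which is (i). On a ball where $G$ is affine, we have $\mathrm{Lip}(\nabla G_K)\le K\,\mathrm{poly}(q)\eta$. The local form of (2) then gives (ii).

**Cost.** The tables are computed as follows. A *jet* is a value together with a gradient.

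> **Algorithm 1** Data$(\mathcal C)$, for a cell of level $k$ with centre $c$
>
> 1. If $k=0$, return the zero jet.
> 2. Call Data$(\mathcal C_{j,i}(c))$ for all $j<k$ and all $i$ with $\tau_{j,i}(c)\ge\frac1{8q}$.
> 3. From the returned entries, compute the jets of $T_1^\sharp,\dots,T^\sharp_{k-1}$ at $c$ by Proposition 3.3(ii).
> 4. From the returned jets, compute the jet of $I_{k-1}G_{k-1}$ at $c$, and then that of $G_k$ by (7).
> 5. Return this jet and the rounded entries of $\alpha^*(\mathcal C,\cdot)$.

All calls use the same precision $P$, so the result of a call depends only on its cell. Errors in the jets grow by at most a factor $\mathrm{poly}(q)b^K$ per level. Thus $P=\mathrm{poly}(q,\log(1/\theta))$ suffices.

We claim that **every cell visited by the recursion contains the initial centre $c$**. Suppose that a visited cell of level $j'$ contains $c$ and has centre $c'$. A cell of level $j<j'$ called from it contains $c'$ with clearance at least $\frac1{8q}$. Since

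$$\|c-c'\|_\infty\le h_{j'}/2\le h_j/(2b)<h_j/(8q),$$

that cell contains $c$ as well.

Hence at most $q(K+1)$ distinct cells are visited. If their results are stored, the algorithm runs in time $\mathrm{poly}(t,q,1/\theta)$, uniformly in $k$. It therefore yields circuits of that size. Adding the $K$ lifts from Proposition 3.3 gives the required lift. All its coefficients are explicit and have polynomial bit length. ∎

## 4 Transfer of global rates

Let $F=f_0+G$ be bounded below, where $f_0$ is an MY function with $L(f_0)\le1$ and $G$ satisfies Assumption 1. Thus $F$ is an arbitrary smooth objective on a bounded region, continued by an MY function. We let $t$ also bound the input length of $f_0$.

Add $f_0(x)$ to the lift from Theorem 3.1. The result $f(x,w)$ is a lift of $F^\sharp:=f_0+G^\sharp$. Below, $\Gamma$ denotes a sufficiently large polynomial in $t$, $\log(1/\varepsilon)$ and $1/\theta$.

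**Theorem 4.1 (Stationarity and PL inequalities).** *The following hold at all points $(x,w)$.*

*(i) We have $\|\nabla F(x)\|\le\Gamma\|\nabla f(x,w)\|+\varepsilon$.*

*(ii) If $F$ satisfies PL with $\mu\le1$, then $f-\inf f\le\Gamma\mu^{-1}(\|\nabla f\|^2+\varepsilon)$.*

*(iii) Suppose in addition that $F$ has a unique minimiser $x^*$, that $f_0$ is $2\theta$-strongly convex, and that $G$ is affine on $B_{2r}(x^*)$ with $r\le1$. If $\varepsilon\le\mu r^2/4$, then $f$ has a unique stationary point and*

$$f-\inf f\le\Gamma\mu^{-1}\|\nabla f\|^2 .$$

*Proof.* Claim (i) follows from Lemma 2.2(i) and Theorem 3.1(i). For (ii), use

$$f-\inf f\le(f-F^\sharp)+(F-\inf F)+2\varepsilon$$

together with the two PL inequalities and (i).

We turn to (iii). Outside $B_r(x^*)$, inequality (1) gives $\|\nabla F\|\ge\mu r\ge2\varepsilon$. Hence $\|\nabla F^\sharp\|\ge\frac12\|\nabla F\|>0$ there, and

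$$F^\sharp-\inf F^\sharp\le\tfrac1{2\mu}\|\nabla F\|^2+2\varepsilon\le\tfrac4\mu\|\nabla F^\sharp\|^2 .$$

The coercive function $F^\sharp$ therefore attains its minimum in $B_r(x^*)$. On this ball it is $\theta$-strongly convex, by Theorem 3.1(ii). So it has exactly one stationary point, and it satisfies PL on the ball with constant $\theta$. Definition 2.1 and Lemma 2.2(i) carry these conclusions over to $f$. ∎

**Corollary 4.2 (Equality of exponents).** *Let $a\ge0$. The following statements are equivalent.*

*(i) For MY functions, an $\varepsilon$-stationary point can be found in time $(1+L\Delta/\varepsilon^2)^a$ times a polynomial in the input length.*

*(ii) For all objectives $F$ as above, such a point can be found in time $(1+\Delta/\varepsilon^2)^a$ times a polynomial in $t$ and the input length.*

*In both cases, the input includes $\varepsilon$, a starting point and a bound $\Delta$ on its gap.*

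*Proof.* To obtain (i) from (ii), rescale and take $G=0$. Conversely, we may assume $\varepsilon<\frac12$. Lift $F$ with accuracy $\varepsilon^2/2$ and $\theta=\frac14$. By Lemma 2.2(ii), we can extend the starting point to one at which $f$ has gap at most $\Delta+2\varepsilon^2$. Run the algorithm from (i) with tolerance $\varepsilon/(2\Gamma)$, and apply Theorem 4.1(i). ∎

## 5 Lower bounds under the PL condition

By Theorem 4.1, it suffices to build a hard *smooth* function. Fix an SVL instance. In this section, $\mathrm{poly}$ means $\mathrm{poly}(n)$.

### 5.1 A cost function for the line

We use *registers* $y_0,\dots,y_m$ and $z_1,\dots,z_m$ in $[-4,4]^n$, and call the index of a register its *level*. For a time interval $[j,j+2^k]$, register $y_k$ should receive the final label and $z_k$ the label at the midpoint. Put

$$\delta:=\|y_k-X_{j+2^k}\|^2,\qquad\delta':=\|z_k-X_{j+2^{k-1}}\|^2,\qquad D:=25n,$$

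$$\sigma_-(\tau):=\sigma(2-4\tau),\qquad\sigma_+(\tau):=\sigma(4\tau-2),\qquad W_k:=3(k+1)2^k.$$

Note that $\delta,\delta'\le D$. For $\pi\in[0,1]$, define recursively

$$C_k(j,\pi):=2^k\big[\sigma(\delta)+1-(1-\pi)\sigma_-(\delta)\big]+\sigma_+(\delta)R_k(j).$$

Here $R_0(j):=\delta/D$ and, for $k\ge1$,

$$
\begin{aligned}
R_k(j):={}&2^k\sigma(\delta')+(1-\sigma_-(\delta'))W_{k-1}\\
&+\sigma_-(\delta')\,C_{k-1}(j+2^{k-1},\delta/D)+\sigma_+(\delta')\,C_{k-1}(j,\delta'/D).
\end{aligned}
$$

Through $\pi$, a finished interval pulls a register of the next level towards its result.

Since $W_k=2W_{k-1}+3\cdot2^k$, induction gives $0\le C_k\le W_k$. It follows that $C_k$ is nondecreasing in each of $\pi$, $\delta$ and $\delta'$.

**Lemma 5.1.** *If $\delta\ge\frac14$, there are a register $\xi$ of some level $i\le k$ and a label $X$, with which $\xi$ is compared, such that*

$$\langle\nabla_\xi C_k,\ \xi-X\rangle\ge2^i/(4D).$$

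*Proof.* The relevant inner products for $y_k$ and $z_k$ are $2\delta\,\partial_\delta C_k$ and $2\delta'\partial_{\delta'}C_k$. If $\delta\le\frac34$, monotonicity gives $\partial_\delta C_k\ge2^k$.

Otherwise $\sigma_+(\delta)=1$. For $k=0$, we then have $\partial_\delta C_0\ge1/D$. For $k\ge1$ and $\delta'\in[\frac14,\frac34]$, we have $\partial_{\delta'}C_k\ge2^k$.

In the remaining case, one of the two terms $C_{k-1}$ has coefficient $1$ and the other has coefficient $0$. If the distance $\delta$ belonging to the active term is at least $\frac14$, use induction. If not, then $\partial_\pi C_{k-1}=2^{k-1}$. This gives $\partial_\delta C_k\ge2^{k-1}/D$ when $\delta'<\frac14$, and $\partial_{\delta'}C_k\ge2^{k-1}/D$ when $\delta'>\frac34$. ∎

### 5.2 A smooth PL function

Let $x$ collect all registers, with those of level $k$ multiplied by $\omega_k:=2^{\lfloor k/2\rfloor}$. Let $x^*$ be the point at which $y_m=X_N$ and all other registers vanish. Write $\delta_m:=\|y_m-X_N\|^2$, and define

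$$H:=C_m(0,1)+Cn\,2^m\sigma(\delta_m)+\tfrac12\sigma_-(\delta_m)\|x-x^*\|^2 .$$

We extend $H$ to all $x$ by first applying $\tau\mapsto8\sigma(\frac12+\frac\tau8)-4$ to every register coordinate. This map is the identity on $[-2,2]$.

Let $\mathcal B$ be the box on which all register coordinates lie in $[-1,1]$. For sufficiently large $\Lambda=\mathrm{poly}$ and $R=\mathrm{poly}\cdot\omega_m$, set

$$f_0:=\tfrac12\|x\|^2+\tfrac\Lambda2\mathrm{dist}(x,\mathcal B)^2,\qquad G:=\sigma\big(2-\|x\|^2/R^2\big)\big(H-\tfrac12\|x\|^2\big),$$

and let $F:=f_0+G$.

**Lemma 5.2.** *The function $G$ and its gradient can be evaluated in polynomial time. We have $\mathrm{Lip}(\nabla G)\le\mathrm{poly}$, and $G$ is affine on $B_{1/4}(x^*)$. At every $x$,*

$$\|\nabla F(x)\|\ge\|x-x^*\|\qquad\text{or}\qquad\|x\|\le R\ \text{ and }\ \|\nabla F(x)\|\ge1/\mathrm{poly}.\tag{8}$$

*Consequently, $x^*$ is the unique minimiser of $F$, and $F$ satisfies PL with $1/\mu\le\mathrm{poly}\cdot N$.*

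*Proof.* *Evaluation.* The supports of $\sigma_-$ and $\sigma_+$ are disjoint, so only one branch of the recursion is followed. The functions $\sigma$ and $\sigma_\pm$ are constant on $[1,\infty)$. A register at squared distance less than $1$ from its label has that label as its sign vector, which $V$ can check.

The value of $\pi$ is needed only if $\sigma_-(\delta)\ne0$. In that case $y_k$ reveals the label that occurs in $\pi$. At level $0$, we need $X_{j+1}=S(X_j)$. Here $X_j$ is either $X_0$ or the sign vector of the last register $z_k$ at which the second half of an interval was chosen.

*Smoothness.* Unrolling the recursion gives $C_m(0,1)=\sum_k2^kH_k$, where $H_k$ depends only on registers of level at least $k$. Locally, $H_k$ is a product of $\mathcal O(m)$ factors $\sigma_\pm$ and one polynomially bounded factor. Its derivatives of order at most two in the registers are therefore polynomially bounded.

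Since $2^k\le2\omega_i\omega_{i'}$ for $i,i'\ge k$, and since the other two terms of $H$ obey the same bounds, we obtain

$$|H|\le\mathrm{poly}\cdot N,\qquad\|\nabla_{x_k}H\|\le\mathrm{poly}\cdot\omega_k,\qquad\|\nabla^2H\|\le\mathrm{poly}.$$

Here $x_k$ is the block of level $k$. Choose $R$ so that $|H|\le R^2$, $\|\nabla H\|\le R$ and $\mathcal B\subset B_{R/2}(0)$. Then $\mathrm{Lip}(\nabla G)\le\mathrm{poly}$. On $B_{1/4}(x^*)$ we have $H=2^m+\frac12\|x-x^*\|^2$, so $G$ is affine there.

*Gradient bound.* For $\|x\|\ge R$, the distance penalty has gradient of norm at least $\Lambda\|x\|/2$, and the other terms contribute at most $C\|x\|$. This gives the first alternative in (8).

For $\|x\|<R$, we have $F=H+\frac\Lambda2\mathrm{dist}(x,\mathcal B)^2$. If a register coordinate of level $k$ lies outside $[-2,2]$, the penalty contributes at least $\Lambda\omega_k$ in that coordinate. This dominates the derivative of $H$ and gives the second alternative.

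Now let all register coordinates lie in $[-2,2]$. The penalty has nonnegative derivative in the directions $x-x^*$ and $\xi-X$, so it suffices to consider $H$.

- If $\delta_m\le\frac14$, then $\langle\nabla H,x-x^*\rangle\ge\|x-x^*\|^2$. This gives the first alternative.
- If $\delta_m\in[\frac14,\frac34]$, differentiate in the direction $y_m-X_N$. The second term of $H$ dominates the third, because $\|x-x^*\|^2=\mathcal O(n2^m)$. The derivative is at least $2^m$.
- If $\delta_m>\frac34$, the third term vanishes. The second can only increase the derivative provided by Lemma 5.1.

In the last two cases, $\|\nabla F\|\ge2^i/(\mathrm{poly}\cdot\omega_i)\ge1/\mathrm{poly}$ for some level $i$. This proves (8).

Finally, $F$ is coercive, and (8) shows that $x^*$ is its only stationary point. Thus

$$F(x)-F(x^*)\le\mathrm{poly}\cdot\|x-x^*\|^2\le\mathrm{poly}\cdot N\|\nabla F(x)\|^2.\qquad∎$$

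### 5.3 Hardness of semismooth PL problems

**Theorem 5.3 (Tight reduction, PL condition).** *From an SVL instance, one can construct in time $\mathrm{poly}(n)$ an MY function $f$ and a starting point with the following properties.*

*(i) The function $f$ has exactly one stationary point and satisfies PL on the whole space.*

*(ii) We have $L(f)\le\mathrm{poly}(n)$, and both $1/\mu$ and $\Delta$ are at most $\mathrm{poly}(n)N$.*

*(iii) At every point with $\|\nabla f\|\le1/\mathrm{poly}(n)$, the signs of $n$ designated coordinates form $X_N$.*

*Proof.* Rescale the function $F$ from Lemma 5.2 to the setting of Section 4. Apply Theorem 4.1(iii) with $\theta=1/\mathrm{poly}$ and $\log(1/\varepsilon)=\mathrm{poly}$, and undo the rescaling. This gives (i) and the bounds on $L(f)$ and $\mu$. Since $F(0)-F(x^*)\le\mathrm{poly}\cdot N$, Lemma 2.2(ii) at $x=0$ provides the starting point.

By Theorem 4.1(i), a sufficiently small inverse polynomial bound on $\|\nabla f\|$ excludes the second alternative in (8). The first alternative gives $\|x-x^*\|<1$, so $y_m$ has the sign vector $X_N$. ∎

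**Corollary 5.4 (Optimality of the global rates).** *Consider instances of (P) that have a unique stationary point and satisfy PL with a given constant.*

*(i) If SVL has no polynomial-time algorithm, then no algorithm reaches gap $\varepsilon$ in time polynomial in the input length, $\log\kappa$ and $\log(1/\varepsilon)$.*

*(ii) Let Assumption 2 hold, and let $\delta>0$. Then, up to factors polynomial in the input length and $\log(1/\varepsilon)$, no algorithm reaches gap $\varepsilon$ in time $\kappa^{1-\delta}$, and none reaches $\|\nabla f\|\le\varepsilon$ in time $(1+L\Delta/\varepsilon^2)^{1-\delta}$.*

*Proof.* We have $\|\nabla f\|^2\le2L(f)(f-\inf f)$. In either measure, an accuracy $\varepsilon=1/\mathrm{poly}(n)$ therefore reveals $X_N$ in Theorem 5.3. For this accuracy, both $\kappa$ and $L\Delta/\varepsilon^2$ are at most $\mathrm{poly}(n)N$. ∎

## Conclusion

Nonconvex Moreau–Yosida problems can reproduce general smooth objectives with only a polynomial loss in size and conditioning. Their explicit active sets therefore cannot improve the worst-case exponent for finding stationary points. Under Assumption 2, both nonconvex rates of LeAP-SSN have the optimal exponent. Under the weaker assumption that SVL is intractable, replacing strong convexity by the PL condition already rules out polynomial-time solvability.

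The polynomial factors in our construction are large, and the instances do not come from a particular differential equation. Better global rates remain possible for subclasses with further structure, such as convexity or a maximum principle.
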